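# Larger steps for the viscosity extragradient scheme on monotone equilibrium problems: an exact transition and an asymptotically sharp bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the viscosity extragradient scheme for a common solution of an equilibrium problem and a nonexpansive fixed point problem in a real Hilbert space. The bifunction is monotone, convex and subdifferentiable in its second variable, and Lipschitz-type continuous with constants $c_1,c_2$. For $c_1\ge c_2$, we show that the usual step size bound $1/(2c_1)$ can be enlarged on this class if and only if $c_1>(2+\sqrt5)c_2$. If a common solution exists and the viscosity weights satisfy standard conditions, the scheme converges strongly for arbitrary steps in any compact subinterval of
$$\Big(0,\ \frac1{2(1+\sqrt2)\sqrt{c_1c_2}+2c_2}\Big).$$
As $c_1/c_2\to\infty$, this range exceeds the usual one by an unbounded factor, and the constant $2(1+\sqrt2)$ is best possible.

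## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $S:C\to C$ is nonexpansive with fixed point set $\mathrm{Fix}(S)$. Given $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.\qquad EP(f,C)$$
We write $\mathrm{Sol}(f,C)$ for its solution set. The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *Lipschitz-type continuous* with constants $c_1,c_2>0$ (Mastroeni [2]) if
$$\Delta_f(x,y,z):=f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

Anh and Thanh [3, Theorem 3.1] combined the extragradient method [4, 5] with viscosity approximation [6] to find a point of $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$ for monotone $f$. Their strong convergence theorem requires a contraction constant below $1/2$ and steps satisfying
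$$\{\lambda_k\}\subset[a,b]\subset\Big(0,\frac1{2\max\{c_1,c_2\}}\Big),\qquad\sum_k\sqrt{|\lambda_{k+1}-\lambda_k|}<\infty .$$
Their proof also uses continuity of $f$.

Later papers treat pseudomonotone bifunctions [7, 8] and adaptive steps [9, 10]. Sulaver [11] studies vanishing parameters in a resolvent scheme with a strongly quasi-nonexpansive mapping. To our knowledge, $1/(2\max\{c_1,c_2\})$ has remained the published bound for prescribed extragradient steps under Mastroeni's condition.

We ask how large the steps can be in the unchanged scheme of [3]. Let $\lambda^*$ be the critical step size for monotone bifunctions with constants $c_1,c_2$, as defined in Section 3. We prove the following.

| Range | Critical step size |
|---|---|
| $c_1\le c_2$ | $\lambda^*=1/(2\sqrt{c_1c_2})$ |
| $c_2\le c_1\le(2+\sqrt5)c_2$ | $\lambda^*=1/(2c_1)$ |
| $c_1>(2+\sqrt5)c_2$ | $\lambda^*>1/(2c_1)$, and $1/\lambda^*$ is within $5c_2$ of $2(1+\sqrt2)\sqrt{c_1c_2}$ |

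The first row follows from an elementary convexity argument and is included for completeness. The other two are the main contribution. The third rests on the fact that, for monotone $f$, Mastroeni's inequality improves when it is applied repeatedly along a segment. For $c_1=10^4$ and $c_2=1$, for instance, the admissible range grows by a factor of more than $41$. We do not determine the exact value of $\lambda^*$ in the third row.

Our convergence theorem also needs no condition on $\lambda_{k+1}-\lambda_k$ and no additional continuity of $f$, and it allows every contraction constant below $1$.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\Pr_D$ for the metric projection onto $D$, and $s_+=\max\{s,0\}$. The assumptions are those of [3]:

- $A_1$. $f$ is Lipschitz-type continuous with constants $c_1,c_2$;
- $A_2$. $f$ is monotone;
- $A_3$. every $f(x,\cdot)$ is convex and subdifferentiable on $C$;
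- $A_4$. $\Omega:=\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)\ne\emptyset$.

Let $g:C\to C$ be a contraction with constant $\delta\in[0,1)$. From $x^0\in C$, the scheme computes
$$
\begin{cases}
y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
t^k=\operatorname{argmin}\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(t^k).
\end{cases}\tag{2.1}
$$
By $A_3$, each $f(u,\cdot)$ is weakly lower semicontinuous. Hence $\lambda f(u,\cdot)+\frac12\|\cdot-x\|^2$ has a unique minimizer $v$ on $C$, characterized by
$$\lambda\big(f(u,z)-f(u,v)\big)\ge\langle x-v,z-v\rangle\quad\forall z\in C.\tag{2.2}$$

Put
$$m=\sqrt{c_1c_2},\qquad d=\frac{c_1^2-4c_1c_2-c_2^2}{3c_1+c_2},$$
so that $d>0$ exactly when $c_1>(2+\sqrt5)c_2$. Define
$$K_1=2(1+\sqrt2)m+2c_2,\qquad K_2=2c_1-\min\Big\{d,\frac{d^2}{2c_2}\Big\},$$
$$
K=\begin{cases}2m,&c_1\le c_2,\\ 2c_1,&c_2\le c_1\le(2+\sqrt5)c_2,\\ \min\{K_1,K_2\},&c_1>(2+\sqrt5)c_2.\end{cases}\tag{2.3}
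$$
In all cases $K\le K_1$, and in the last case $K<2c_1$.

The first lemma needs only the following consequence of monotonicity.

**(D)** On each segment $I\subset C$,
$$\omega(\eta):=\sup\Big\{\frac{(f(u,v)+f(v,u))_+}{\|u-v\|}:u,v\in I,\ 0<\|u-v\|\le\eta\Big\}\to0\quad(\eta\downarrow0).$$

**Lemma 2.1** *Assume $A_1$, $A_3$ and (D). For $x,y,z\in C$, with $a=\|x-y\|$ and $b=\|y-z\|$,*
$$\Delta_f(x,y,z)\le2m(a^2+ab)+c_2(a^2+b^2)\le\frac{K_1}2(a^2+b^2).$$

*Proof.* The second inequality follows from $2ab\le(\sqrt2-1)a^2+(\sqrt2+1)b^2$. For the first, we may assume $a>0$. Identify $s\in[0,a]$ with the point $y+s(x-y)/a$.

*A potential on the segment.* By $A_3$, there are real numbers $F(s)$ with $f(s,t)\ge F(s)(t-s)$ for $s,t\in[0,a]$. With (D), this gives
$$F(s)(t-s)\le f(s,t)\le F(t)(t-s)+\omega(|t-s|)\,|t-s|\qquad(s\ne t).\tag{2.4}$$
Thus $F(t)\ge F(s)-\omega(t-s)$ for $s<t$. Applying this along a fine partition bounds $F$ in terms of $F(0)$ and $F(a)$. The same inequality shows that the upper and lower limits of $F$ agree on each side of every point. So $F$ is bounded and has one-sided limits, and is therefore Riemann integrable. (Under $A_2$, it is simply nondecreasing.)

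Set $\varphi(s)=\int_0^sF$. We claim that
$$f(s,t)\le\varphi(t)-\varphi(s)+m(t-s)^2\quad\forall s,t\in[0,a].\tag{2.5}$$
Let $G(s,t)=f(s,t)-m(t-s)^2$, and choose $w$ between $s$ and $t$ with $\sqrt{c_1}\,|s-w|=\sqrt{c_2}\,|w-t|$. Then $A_1$ gives $\Delta_f(s,w,t)\le2m|s-w||w-t|$, that is,
$$G(s,t)\le G(s,w)+G(w,t).$$
Split each piece in the same way and repeat. This produces partitions $s=s_0,\dots,s_n=t$, with mesh tending to zero, for which $G(s,t)\le\sum_if(s_i,s_{i+1})$. By (2.4), these sums tend to $\varphi(t)-\varphi(s)$, proving (2.5).

*A chain for $f(\cdot,z)$.* Put $r=\sqrt{c_2/c_1}$, so that $c_1r=m$ and $mr=c_2$. Fix $b'>b$ and let $U(s)=f(s,z)+\varphi(s)$. The point $t\in[0,a]$ is within distance $t+b'$ of $z$. For $t<s$, we apply $A_1$ to $(s,t,z)$ and use (2.5):
$$
\begin{aligned}
U(s)-U(t)&\le(c_1+m)(s-t)^2+c_2(t+b')^2\\
&=m\big[(s+b')^2-(t+b')^2\big]+c_1\big[s-t-r(t+b')\big]^2 .
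\end{aligned}
$$
Use this along the sequence
$$s_0=a,\qquad s_{i+1}=\Big(\frac{s_i+b'}{1+r}-b'\Big)_+,$$
which reaches $0$ after finitely many steps. The last term vanishes at every step except possibly the final one. At that step $t=0$ and $s\le rb'$, so the term is at most $c_2b'^2$. Summing and letting $b'\downarrow b$ gives
$$f(x,z)-f(y,z)+\varphi(a)\le m(a^2+2ab)+c_2b^2.\tag{2.6}$$

*A chain for $f(\cdot,y)$.* Let $V(s)=f(s,y)+\varphi(s)$. For $t=s/(1+r)$, we apply $A_1$ to $(t,s,y)$ and use (2.5):
$$V(t)-V(s)\le(c_1+m)(s-t)^2+c_2s^2=c_2(1+r)(2+r)t^2=(m+c_2)(s^2-t^2).$$
By (2.4), $V(s)\ge-sF(s)+\varphi(s)$, and the right side tends to $0$ as $s\downarrow0$. Summing along $s_i=a(1+r)^{-i}$ therefore yields
$$-f(x,y)-\varphi(a)\le(m+c_2)a^2.$$
Adding this to (2.6) completes the proof. ∎

**Lemma 2.2** *Assume $A_1$, $A_2$ and $c_1>(2+\sqrt5)c_2$. With $a,b$ as above,*
$$\Delta_f(x,y,z)\le\frac{K_2}2(a^2+b^2).$$

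*Proof.* Let $\theta=2c_1/(3c_1+c_2)$ and $v=y+\theta(x-y)$. We have the identity
$$\Delta_f(x,y,z)=\Delta_f(x,v,z)+\Delta_f(v,x,y)+\Delta_f(v,y,z)+f(x,v)+f(v,x).$$
By $A_1$, $A_2$ and $\|v-z\|\le\theta a+b$,
$$\Delta_f(x,y,z)\le\big[2c_1(1-\theta)^2+(c_1+c_2)\theta^2+c_2\big]a^2+2c_2ab+2c_2b^2.$$
The bracket equals $c_1-d$. Average this bound and $A_1$ with weights $\eta=\min\{1,d/(2c_2)\}$ and $1-\eta$. Since $2\eta ab\le\eta^2a^2+b^2$, we obtain
$$\Delta_f(x,y,z)\le(c_1-\eta d+\eta^2c_2)a^2+3c_2b^2\le\Big(c_1-\frac{\eta d}2\Big)a^2+3c_2b^2.$$
Finally, $d<c_1/3$ gives $K_2/2=c_1-\eta d/2>5c_1/6>3c_2$. ∎

These estimates strengthen the descent inequality of [4, 5].

**Lemma 2.3** *Assume $A_1$–$A_3$, and put $r_k=(\|x^k-y^k\|^2+\|y^k-t^k\|^2)^{1/2}$. Then*
$$\|t^k-z\|^2\le\|x^k-z\|^2-(1-\lambda_kK)r_k^2+2\lambda_kf(y^k,z)\quad\forall z\in C.\tag{2.7}$$

*Proof.* We omit the index $k$ and first show that
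$$\lambda f(y,t)\ge\langle x-y,t-y\rangle-\tfrac12\lambda Kr^2.\tag{2.8}$$
If $c_1\ge c_2$, then $\Delta_f(x,y,t)\le Kr^2/2$ by $A_1$ and Lemmas 2.1 and 2.2. So (2.8) follows from (2.2) for $y$.

If $c_1<c_2$, let $s=\sqrt{c_1/c_2}$ and $v=y+s(t-y)$. Convexity and $A_1$ give
$$sf(y,t)\ge f(y,v)\ge f(x,v)-f(x,y)-smr^2,$$
and (2.2) again yields (2.8).

Now add (2.8) to $\lambda(f(y,z)-f(y,t))\ge\langle x-t,z-t\rangle$ and use
$$2\langle x-y,t-y\rangle+2\langle x-t,z-t\rangle=r^2+\|t-z\|^2-\|x-z\|^2.\qquad∎$$

The last lemma is a version of Minty's argument.

**Lemma 2.4** *If $f$ is pseudomonotone and satisfies $A_1$ and $A_3$, then*
$$\mathrm{Sol}(f,C)=\{v\in C:f(z,v)\le0\ \ \forall z\in C\}.$$
*In particular, $\mathrm{Sol}(f,C)$ is closed and convex.*

*Proof.* Pseudomonotonicity gives one inclusion. For the other, let $v$ belong to the right side, and put $z_s=v+s(z-v)$ with $z\in C$ and $0<s\le1$. Then
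$$sf(v,z)\ge f(v,z_s)\ge f(v,z_s)+f(z_s,v)=-\Delta_f(v,z_s,v)\ge-(c_1+c_2)s^2\|z-v\|^2.$$
Divide by $s$ and let $s\downarrow0$. ∎

## 3 Main results

**Theorem 3.1** *Assume $A_1$–$A_4$, let $g$ be a contraction with constant $\delta<1$, and let $K$ be given by (2.3). Suppose that $\alpha_k\in(0,1]$ and $\lambda_k>0$ satisfy*
$$
\begin{cases}
\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\alpha_k/\lambda_k^2\to0,\\
\sum_k|\alpha_{k+1}-\alpha_k|<\infty\quad\text{or}\quad\alpha_{k+1}/\alpha_k\to1,
\end{cases}\tag{3.1}
$$
*and that $\sup_k\lambda_k<1/K$. Then the sequences $\{x^k\}$, $\{y^k\}$, $\{t^k\}$ of (2.1) converge strongly to the unique point $x^*$ with $x^*=\Pr_\Omega g(x^*)$.*

The alternatives in the second line of (3.1) are the conditions of Wittmann [12] and Xu [13]. The condition $\alpha_k/\lambda_k^2\to0$ appears for resolvents in [11], and it is automatic when $\inf_k\lambda_k>0$.

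The proof has five steps. It works with weighted averages of the iterates, as in the nonlinear ergodic theorems of Baillon [14] and Brézis and Browder [15].

By Lemma 2.4, $\Omega$ is closed and convex, so $x^*$ exists and is unique by the contraction principle. Discarding finitely many indices, we assume $\alpha_k\le1/2$. Put
$$e=g(x^*)-x^*,\quad D_k=\|x^k-x^*\|^2,\quad\kappa=1-\delta^2,\quad\beta=1-K\sup_k\lambda_k>0,$$
$$\pi_{n,k}=\prod_{i=k+1}^n(1-\kappa\alpha_i),\qquad w_{n,k}=\kappa\alpha_k\pi_{n,k},\qquad M_n[\xi_k]=\sum_{k=0}^nw_{n,k}\xi_k.$$
For fixed $k$ we have $\pi_{n,k}\to0$, and $M_n[1]=1-\pi_{n,-1}\to1$. Hence $\xi_k\to0$ implies $M_n[\xi_k]\to0$.

**Step 1.** *The iterates are bounded, $M_n[r_k/\lambda_k]\to0$ and $M_n[r_k]\to0$.*

*Proof of Step 1.* Since $f(y^k,x^*)\le0$, Lemma 2.3 gives
$$\|t^k-x^*\|^2\le D_k-\beta r_k^2.\tag{3.2}$$
Thus $\|x^{k+1}-x^*\|\le(1-(1-\delta)\alpha_k)\|x^k-x^*\|+\alpha_k\|e\|$, and $\{x^k\}$ is bounded. By (3.2), so are $\{y^k\}$ and $\{t^k\}$.

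Write
$$x^{k+1}-x^*=\big[\alpha_k(g(x^k)-g(x^*))+(1-\alpha_k)(S(t^k)-x^*)\big]+\alpha_ke.$$
The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, convexity of the squared norm and (3.2) give
$$D_{k+1}\le(1-\kappa\alpha_k)D_k-\frac\beta2r_k^2+2\alpha_k\langle e,x^{k+1}-x^*\rangle.$$
Iterating, we obtain
$$D_{n+1}+\frac\beta{2\kappa}M_n[r_k^2/\alpha_k]\le\pi_{n,-1}D_0+\frac2\kappa M_n[\langle e,x^{k+1}-x^*\rangle].\tag{3.3}$$
So $M_n[r_k^2/\alpha_k]$ is bounded. By the Cauchy–Schwarz inequality,
$$M_n[r_k/\lambda_k]^2\le M_n[r_k^2/\alpha_k]\,M_n[\alpha_k/\lambda_k^2]\to0.$$
Since $\{\lambda_k\}$ is bounded, also $M_n[r_k]\to0$.

**Step 2.** *For every bounded real sequence $\{\xi_k\}$, $M_n[\xi_{k+1}-\xi_k]\to0$.*

*Proof of Step 2.* Sum by parts. The boundary weights $w_{n,0}$ and $w_{n,n}$ tend to $0$, and
$$\sum_{k=1}^n|w_{n,k}-w_{n,k-1}|\le\kappa\sum_{k=1}^n\pi_{n,k}|\alpha_k-\alpha_{k-1}|+\sum_{k=1}^nw_{n,k}\alpha_{k-1}.$$
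The second term on the right tends to $0$. Under the first alternative in (3.1), the first term tends to $0$ by dominated convergence. Under the second, it tends to $0$ because it equals $\sum_{k=1}^nw_{n,k}|1-\alpha_{k-1}/\alpha_k|$.

In Steps 3 and 4, $v\in C$ is a weak cluster point of the averages $M_n[x^k]/M_n[1]$, and limits in $n$ are taken along a corresponding subsequence.

**Step 3.** *$v\in\mathrm{Fix}(S)$.*

*Proof of Step 3.* Nonexpansiveness gives $\|x^{k+1}-Sv\|\le\|x^k-v\|+O(\alpha_k+r_k)$. Hence
$$\|x^{k+1}-Sv\|^2-\|x^k-Sv\|^2\le2\langle x^k-v,Sv-v\rangle-\|Sv-v\|^2+O(\alpha_k+r_k).$$
Apply $M_n$ and pass to the limit using Steps 1 and 2. The result is $0\le-\|Sv-v\|^2$.

**Step 4.** *$v\in\mathrm{Sol}(f,C)$.*

*Proof of Step 4.* We first show that
$$x^{k_j}\rightharpoonup u,\quad r_{k_j}/\lambda_{k_j}\to0\quad\Longrightarrow\quad u\in\mathrm{Sol}(f,C).\tag{3.4}$$
For fixed $z\in C$, (2.7) gives
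$$2\lambda_kf(y^k,z)\ge\|t^k-z\|^2-\|x^k-z\|^2\ge-O(r_k).$$
So $\liminf_jf(y^{k_j},z)\ge0$. Since $y^{k_j}\rightharpoonup u$, weak lower semicontinuity and $A_2$ give $f(z,u)\le\liminf_jf(z,y^{k_j})\le0$. Lemma 2.4 now proves (3.4).

Let $q=\Pr_{\mathrm{Sol}(f,C)}(v)$ and $\varepsilon>0$. Every solution $u$ satisfies $\langle v-q,u-q\rangle\le0$. By (3.4) and weak compactness, $\langle v-q,x^k-q\rangle\le\varepsilon$ whenever $k$ is large enough and $r_k/\lambda_k$ is small enough. By boundedness, there is then a constant $B_\varepsilon$ such that
$$\langle v-q,x^k-q\rangle\le\varepsilon+B_\varepsilon r_k/\lambda_k\quad\text{for all large }k.$$
Applying $M_n$ and Step 1 gives $\|v-q\|^2\le\varepsilon$. Hence $v=q$.

**Step 5.** *All three sequences converge strongly to $x^*$.*

*Proof of Step 5.* We have $\langle e,v-x^*\rangle\le0$ for all $v\in\Omega$. By Steps 2–4, along the full sequence,
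$$\limsup_nM_n[\langle e,x^{k+1}-x^*\rangle]=\limsup_nM_n[\langle e,x^k-x^*\rangle]\le0.$$
Thus $D_n\to0$ by (3.3), and $r_k\to0$ by (3.2). ∎

We turn to sharpness. Put
$$
\underline K=\begin{cases}K,&c_1\le(2+\sqrt5)c_2,\\ 2(1+\sqrt2)(m-c_2),&c_1>(2+\sqrt5)c_2.\end{cases}
$$

**Theorem 3.2** *Let $c_1,c_2>0$ and $\lambda>1/\underline K$. There exist a compact convex set $C$ in $\mathbb R^2$ or $\mathbb R^3$, a continuous $f$ and a nonexpansive $S$ satisfying $A_1$–$A_4$, a constant mapping $g$, and $x^0\in C\setminus\mathrm{Sol}(f,C)$ with the following property. For $\lambda_k\equiv\lambda$ and any $\alpha_k\in[0,1]$, scheme (2.1) gives $x^k=x^0$ for all $k$.*

For the proof, a *test configuration* consists of a compact convex set $T\subset\mathbb R^n$, a continuous bifunction $h$ on $T$, and points $x,y,z\in T$ such that:

- $h$ vanishes on the diagonal and satisfies $A_1$ and $A_2$;
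- the functions $h(u,\cdot)$ are convex and have a common Lipschitz constant;
- $y\ne x$, the point $y$ minimizes $h(x,\cdot)$, and $h(y,z)<0$;
- $\langle y-x,v-x\rangle\ge0$ for all $v\in T$.

Its *value* is
$$K_0=\frac{-2h(y,z)}{\|x-y\|^2+\|y-z\|^2}.$$
Adding a term $\varphi(v)-\varphi(u)$ to $h(u,v)$ changes neither $\Delta_h$ nor monotonicity. We use this repeatedly.

**Step 1.** *A test configuration of value $K_0$ yields the required example in $\mathbb R^{n+1}$ for every $\lambda>1/K_0$.*

*Proof of Step 1.* Replace $h(u,v)$ by
$$\frac{h(u,v)}{\lambda K_0}+\frac1\lambda\langle x-y,v-u\rangle.$$
The new $h$ has Lipschitz-type constants $c_i'=c_i/(\lambda K_0)<c_i$, and $|h(u,v)|\le L\|u-v\|$ for some $L$. By (2.2), $y$ minimizes $\lambda h(x,\cdot)+\frac12\|\cdot-x\|^2$. Moreover, $2\lambda h(y,z)+\|z-x\|^2=0$. If $t$ minimizes $\lambda h(y,\cdot)+\frac12\|\cdot-x\|^2$ on $T$, it follows that
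$$-\lambda h(x,y)\ge\|x-y\|^2,\qquad-\lambda h(y,t)\ge\tfrac12\|x-t\|^2.\tag{3.5}$$

Translate so that $x+t=0$; then $0\in T$. For $R>0$, write $\hat u=(u,R)$ and define
$$C=\{\tau\hat u:u\in T,\ 0\le\tau\le1\},\qquad f(\tau\hat u,\sigma\hat v)=\tau\sigma h(u,v).$$
This $f$ is continuous and monotone, vanishes on the diagonal, and satisfies $f(0,\cdot)=0$.

For any $v_0\in T$, the Lipschitz convex function $h(u,\cdot)$ has an affine minorant $\ell$ that is exact at $v_0$. Then $\sigma\hat v\mapsto\tau\sigma\ell(v)$ is a linear minorant of $f(\tau\hat u,\cdot)$ that is exact on $[0,\hat v_0]$. Hence $A_3$ holds.

To check $A_1$, take three points $\tau_1\hat u,\tau_2\hat v,\tau_3\hat w$ with consecutive distances $A$ and $B$. Let $\rho=\max_T\|\cdot\|$ and $\nu=1+\rho/R$. Then $|\tau_1-\tau_2|\le A/R$ and $|\tau_2-\tau_3|\le B/R$, so
$$\max\{\tau_1,\tau_2\}\|u-v\|\le\nu A,\qquad\max\{\tau_2,\tau_3\}\|v-w\|\le\nu B.$$
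Consequently,
$$\tau_1\tau_3\|u-v\|^2\le\nu^2A^2+\frac{2\rho\nu AB}R,\qquad\tau_1\tau_3\|v-w\|^2\le\nu^2B^2+\frac{2\rho\nu AB}R.$$
For this triple we obtain
$$
\begin{aligned}
\Delta_f&=\tau_1\tau_3\Delta_h(u,v,w)+\tau_1(\tau_3-\tau_2)h(u,v)+\tau_3(\tau_1-\tau_2)h(v,w)\\
&\le\nu^2(c_1'A^2+c_2'B^2)+\frac{2\nu\big(L+\rho(c_1'+c_2')\big)}R\,AB.
\end{aligned}
$$
Thus $A_1$ holds with constants $c_1,c_2$ when $R$ is large.

We claim that the two minimizations in (2.1), started at $\hat x$, return $\hat y$ and $\hat t$. At a test point $\sigma\hat v$, both instances of (2.2) are affine in $\sigma$ and hold for $\sigma=1$. For $\sigma=0$ they read
$$-\lambda h(x,y)\ge\langle x-y,-y\rangle,\qquad-\lambda h(y,t)\ge\langle x-t,-t\rangle.$$
Both follow from (3.5), because
$$\langle x-y,-y\rangle=\|x-y\|^2-\langle y-x,0-x\rangle\le\|x-y\|^2,\qquad\langle x-t,-t\rangle=\tfrac12\|x-t\|^2.$$

Finally, $\|\hat t\|=\|\hat x\|$. The mapping $S(p)=\min\{1,\|p\|/\|\hat x\|\}\,\hat x$ is a nonexpansive self-mapping of $C$ with $S(0)=0$ and $S(\hat t)=\hat x$. So $0\in\Omega$, and the choice $g\equiv x^0=\hat x$ gives $x^k\equiv\hat x$. By (3.5), $f(\hat x,\hat y)<0$, so $\hat x$ is not a solution.

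**Step 2.** *There is a configuration of value $2m$.*

*Proof of Step 2.* Take $T=[0,1]$, $h(u,v)=2m(u-1)(v-u)$, $x=z=1$ and $y=0$. Then $h$ is monotone, $\Delta_h(u,v,w)=2m(u-v)(w-v)$, $h(x,\cdot)=0$ and $h(y,z)=-2m$.

**Step 3.** *If $c_1\le(2+\sqrt5)c_2$, there are configurations with values tending to $2c_1$.*

*Proof of Step 3.* Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^2=\gamma+1$ and $\gamma^3=2+\sqrt5$. It suffices to treat $(c_1,c_2)=(\gamma^3,1)$, since the general case follows on multiplying $h$ by $c_1/\gamma^3$.

For $u,v\ge0$, let
$$E(u,v)=\gamma(u-\gamma v)_+^2-\gamma(v-\gamma u)_+^2.$$
Then
$$\Delta_E(u,v,w)=2\gamma^2\int_v^u\!\!\int_v^w\big(\mathbf 1_{t>\gamma s}-\mathbf 1_{s>\gamma t}\big)\,dt\,ds.$$
With $A=|u-v|$ and $B=|v-w|$, we verify
$$\Delta_E(u,v,w)\le\gamma^3A^2+B^2\tag{3.6}$$
in four cases.

- If $u\le v\le w$, then $\Delta_E\le0$.
- If $u,w\le v$, the integrand is positive only where $u\le s<t\le v$. So $\Delta_E\le\gamma^2A^2$.
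- If $u,w\ge v$, it is positive only where $t-v>\gamma(s-v)$. For $B\le\gamma A$, this gives $\Delta_E\le\gamma B^2\le\gamma A^2+B^2$. For $B\ge\gamma A$, it gives $\Delta_E\le2\gamma^2AB-\gamma^3A^2\le\gamma^2A^2+B^2$.
- If $w\le v\le u$, then $E(u,v)\ge0$ and $(v-\gamma w)_+\le B$. So $\Delta_E\le E(u,w)-E(v,w)\le\gamma(A^2+2AB)\le\gamma^3A^2+B^2$.

Adjoin a symbol $*$, which counts as the point $0$ when distances are measured, and set
$$E(u,*)=-\gamma^2u^2,\qquad E(*,u)=-u^2,\qquad E(*,*)=0.$$
The extended $E$ is monotone. It still satisfies (3.6): triples with two adjacent stars give $\Delta_E=0$, and
$$
\begin{aligned}
\Delta_E(u,*,w)&=E(u,w)+\gamma^2u^2+w^2\le\gamma^3u^2+w^2,\\
\Delta_E(u,v,*)&\le\gamma^2(v^2-u^2)+\gamma^2(v-\gamma u)^2=\gamma^3(u-v)^2+v^2,\\
\Delta_E(*,v,w)&\le v^2-w^2+\gamma(w-v)_+^2\le v^2+(w-v)^2,\\
\Delta_E(*,v,*)&=(\gamma^2+1)v^2.
\end{aligned}
$$

For $\varepsilon>0$, let $T=[-\varepsilon,1]$ and $\chi(u)=(-u/\varepsilon)_+$. Associate with $u\in T$ the random point equal to $*$ with probability $\chi(u)$ and to $u_+$ otherwise. Averaging $E$ over independent choices gives
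$$h_0(u,v)=E(u_+,v_+)-\gamma^3u_+^2\chi(v)+(\gamma-1)v_+^2\chi(u).$$
This bifunction vanishes on the diagonal. It inherits monotonicity and, since $|u_+-v_+|\le|u-v|$, also (3.6).

Put $h(u,v)=h_0(u,v)+\varphi(v)-\varphi(u)$, where
$$\varphi(v)=\gamma^3\chi(v)+N(v_++v_+^2).$$
On $[0,1]$, the derivatives of the functions $E(u_+,\cdot)$ are uniformly bounded and uniformly Lipschitz. So for large $N$, the function $s\mapsto E(u_+,s)+N(s+s^2)$ is convex and nondecreasing there. The coefficient of $\chi(v)$ in $h$ is $\gamma^3(1-u_+^2)\ge0$. Hence the functions $h(u,\cdot)$ are convex and uniformly Lipschitz.

Take $x=1$, $y=-\varepsilon$ and $z=0$. The convex function $h(x,\cdot)$ is constant on $[-\varepsilon,0]$, so $y$ minimizes it. Also $h(y,z)=-\gamma^3$. The value is $2\gamma^3/((1+\varepsilon)^2+\varepsilon^2)$, which tends to $2\gamma^3$ as $\varepsilon\downarrow0$.

**Step 4.** *If $c_1>c_2$, there are configurations with values tending to $2(1+\sqrt2)\mu$, where $\mu=m-c_2$.*

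*Proof of Step 4.* Since $\mu^2\le c_2(c_1-2\mu)$, we have
$$2\mu(A^2+AB)\le c_1A^2+c_2B^2\quad\forall A,B\ge0.\tag{3.7}$$
For real $s,t$, with $s_-=\min\{s,0\}$, now let
$$E(s,t)=\mu(s-t)|s-t|-\mu(s_--t_-)|s_--t_-|.$$
This function is antisymmetric, and
$$\partial_tE(s,t)=\begin{cases}-2\mu s_+,&t<0,\\-2\mu|s-t|,&t>0.\end{cases}\tag{3.8}$$
This derivative is $2\mu$-Lipschitz in $s$. Hence $\Delta_E\le2\mu AB$ for a triple with consecutive distances $A,B$.

Let $b=\sqrt2-1$ and $0<\varepsilon<b$. Let $T\subset\mathbb R^2$ be the triangle with vertices
$$x=(1,\varepsilon),\qquad y=(-\varepsilon,0),\qquad z=(-b,0).$$
Let $\chi$ be the positive part of the affine function with values $-1/\varepsilon,\,1,\,0$ at $x,y,z$. On $T$ we have $0\le\chi\le1$, and $\chi(v)>0$ forces the first coordinate $v_1$ to be negative. Define
$$\psi(u)=2\mu(u_1)_+^2,\qquad h_0(u,v)=E(u_1,v_1)-\psi(u)\chi(v).$$
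Then $h_0$ is monotone and vanishes on the diagonal, and
$$\Delta_{h_0}(u,v,w)=\Delta_E(u_1,v_1,w_1)+(\psi(v)-\psi(u))\chi(w)+\psi(u)\chi(v).$$

Put $A=|u_1-v_1|$ and $B=|v_1-w_1|$. If $v_1\le0$, the last two terms sum to at most $\psi(u)\le2\mu A^2$. If $v_1>0$, their sum is nonpositive unless $u_1<v_1$ and $w_1<0$. In that remaining case, (3.8) gives $\Delta_E(u_1,v_1,w_1)\le\Delta_E(u_1,v_1,0)$. Direct substitution, for either sign of $u_1$, then gives
$$\Delta_{h_0}(u,v,w)\le\Delta_E(u_1,v_1,0)+\psi(v)-\psi(u)=2\mu Av_1\le2\mu AB.$$
So $\Delta_{h_0}\le2\mu(A^2+AB)$ in every case, and $A_1$ follows from (3.7).

Put $h(u,v)=h_0(u,v)+\varphi(v)-\varphi(u)$, where
$$\varphi(v)=2\mu\chi(v)+2\mu v_1+2\mu(v_1)_++\mu(v_1)_+^2.$$
By (3.8), $t\mapsto E(s,t)+2\mu t_++\mu t_+^2$ is convex for $|s|\le1$. The coefficient of $\chi(v)$ in $h$ is $2\mu-\psi(u)\ge0$. Hence the functions $h(u,\cdot)$ are convex and uniformly Lipschitz.

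The function $h(x,\cdot)$ is constant on $T\cap\{v_1\le0\}$, which is a neighborhood of $y$ in $T$. So $y$ minimizes it. The inequality $\langle y-x,v-x\rangle\ge0$ holds at the three vertices, hence on $T$. Finally, $h(y,z)=-2\mu(1+b-\varepsilon)$. As $\varepsilon\downarrow0$, the value tends to
$$\frac{4\mu(1+b)}{1+b^2}=2(1+\sqrt2)\mu.$$

Steps 2–4 provide values approaching $\underline K$ in all three ranges, and Step 1 completes the proof. ∎

Define the *critical step size* $\lambda^*(c_1,c_2)$ as the supremum of the numbers $\bar\lambda$ with the following property: the conclusion of Theorem 3.1 holds for all data satisfying $A_1$–$A_4$ with these constants, all contractions $g$, all starting points, and all parameters satisfying (3.1) and $\lambda_k\le\bar\lambda$. Theorems 3.1 and 3.2 say that $\underline K\le1/\lambda^*\le K$. This gives the table in the introduction.

**Corollary 3.3** *If $c_1\le(2+\sqrt5)c_2$, then $\lambda^*=1/K$. If $c_1>(2+\sqrt5)c_2$, then $\lambda^*>1/(2c_1)$ and*
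$$-2(1+\sqrt2)c_2\le\frac1{\lambda^*}-2(1+\sqrt2)\sqrt{c_1c_2}\le2c_2.$$
*In particular, $2\sqrt{c_1c_2}\,\lambda^*\to\sqrt2-1$ as $c_1/c_2\to\infty$.*

## 4 Applications

Condition (D) is much weaker than monotonicity. For example, it holds whenever $f$ is continuously differentiable on $I\times I$ for each segment $I\subset C$. Indeed, $f(u,v)+f(v,u)$ is symmetric and vanishes on the diagonal, so its derivative vanishes there too, and (D) follows from uniform continuity of the derivative. The larger steps therefore extend to smooth pseudomonotone problems under the usual weak continuity assumption.

**Theorem 4.1** *Assume $A_1$, $A_3$, $A_4$ and (D). Suppose that $f$ is pseudomonotone and that every $f(\cdot,z)$ is sequentially weakly upper semicontinuous. If $g$ is a contraction, (3.1) holds, and*
$$\sup_k\lambda_k<\frac1{2(1+\sqrt2)\sqrt{c_1c_2}+2c_2},$$
*then the three sequences of (2.1) converge strongly to the point $x^*=\Pr_\Omega g(x^*)$.*

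*Proof.* Lemma 2.1 and (2.2) give (2.8), and hence (2.7), with $K_1$ in place of $K$. Lemma 2.4 and the inequality $f(y^k,x^*)\le0$ require only pseudomonotonicity. The only other use of $A_2$ in the proof of Theorem 3.1 is in (3.4). There we now have $f(u,z)\ge\limsup_jf(y^{k_j},z)\ge0$ directly. ∎

Next, let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ monotone and $L$-Lipschitz. We may take $c_1=c_2=L/2$, so $K=L$. For variational inequalities the upper step bound is thus unchanged. Theorem 3.1 still removes from [3, Theorem 4.1] both the variation condition on $\{\lambda_k\}$ and the restriction $\delta<1/2$.

Finally, we consider the equilibrium problem alone.

**Corollary 4.2** *Assume $A_1$–$A_3$ and $\mathrm{Sol}(f,C)\ne\emptyset$, and let $0<\inf_k\lambda_k\le\sup_k\lambda_k<1/K$. Define $y^k,t^k$ as in (2.1).*

*(i) If $x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)t^k$, where $g$ is a contraction and (3.1) holds, then $\{x^k\}$ converges strongly to the point $x^*=\Pr_{\mathrm{Sol}(f,C)}g(x^*)$.*

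*(ii) If $x^{k+1}=t^k$, which is the extragradient method of [4], then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Part (i) is Theorem 3.1 with $S$ the identity. In (ii), (2.7) shows that $\|x^k-p\|$ is nonincreasing for every solution $p$ and that $\sum_kr_k^2<\infty$. By the proof of (3.4), every weak cluster point is a solution. A sequence with these two properties converges weakly, by Opial's lemma. ∎

The examples in Theorem 3.2 use a mapping $S$ other than the identity, so we do not claim that the step range in Corollary 4.2 is sharp.
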